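\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A tangent line proof of the Kiefer-Wolfowitz inequality\\ in a general setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F_n$ estimate the primitive $F$ of a decreasing function, and let $\hat F_n$ be its
least concave majorant. Durot and Lopuha\"a proved that, up to the error made in replacing $F_n$
by an approximating process, $\sup|\hat F_n-F_n|$ is $O_p((n^{-1}\log n)^{2/(4-\tau)})$, where
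$\tau\in[0,4)$ describes the increments of that process. We give a short and elementary proof
of their theorem. A tangent line of $F$ is shifted until it lies above $F_n$, and the size of the
shift is controlled by a single union bound. Neither localization nor interpolation is needed.
The same idea yields the corresponding moment bounds, a sharper local rate, and the almost sure
result of Kiefer and Wolfowitz for a decreasing density.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Grenander~\cite{grenander} estimated a concave distribution function $F$ by the least concave
majorant $\hat F_n$ of the empirical distribution function $F_n$. Kiefer and Wolfowitz~\cite{KW}
discovered that this changes $F_n$ very little when $F$ is strictly curved. Under their
conditions, the supremum distance between $\hat F_n$ and $F_n$ is almost surely
$O((n^{-1}\log n)^{2/3})$; see Balabdaoui and Wellner~\cite{BW} for this formulation.
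Their proof interpolates $F_n$ linearly on a grid, shows that the interpolant is concave with
high probability, and then uses Marshall's lemma to reduce the problem to a deterministic and a
random interpolation error. An updated account of this method is given in~\cite{BW}. Wang and
Woodroofe~\cite{WW} adapted it to Wicksell's problem, and Fang~\cite{fang} to densities with
unbounded support.

Durot and Tocquet~\cite{DT} took a different route in monotone regression, where they also
showed that the rate $(n^{-1}\log n)^{2/3}$ is exact. Building on their approach, Durot and
Lopuha\"a~\cite{DL} obtained one theorem that covers monotone densities, regression functions
and failure rates. The core of that proof is a localization lemma: with high probability,
simultaneously for all $x$, the least concave majorant takes the same value at $x$ as the one
computed from a small interval around $x$. Establishing this lemma takes several pages, in which
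long chords of the process are ruled out case by case.

Our aim is to prove the theorem of~\cite{DL} without either of these devices. To bound
$\hat F_n(x)$ from above, it is enough to exhibit one straight line above the graph of $F_n$,
and this line is allowed to depend on $x$. We take a line with the deterministic slope $F'(x)$.
Since $F$ falls away from its tangent quadratically, while the increments of $F_n-F$ grow at
most linearly, such a line can be placed very close to the point $(x,F_n(x))$.

The tools involved are classical. For quadratic $F$ and a continuous perturbation,
Lemma~\ref{lem:tangent} below is the inequality between the Moreau envelope and the proximal
hull; see Rockafellar and Wets~\cite[Example~1.44]{RW}. Our union bound is the usual estimate
for a modulus of continuity, of which Lemma~5.1 in~\cite{DL} is a version. For the local result
we sum over growing neighborhoods, as in Lemma~4.1 of Kim and Pollard~\cite{KP}. All three are
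proved here in the form needed. What we contribute is the observation that they suffice, which
we have not seen in earlier work.

Section~\ref{sec:main} contains the assumptions and the statements. In
Section~\ref{sec:examples} we apply the method to a decreasing density and compare it with the
earlier ones. All proofs are collected in Section~\ref{sec:proofs}; the main theorem needs only
Subsection~\ref{sec:proofs main}.

\section{The inequality in a general setting}
\label{sec:main}
We describe the framework of~\cite{DL}, with somewhat weaker assumptions, and then state the
global and the local results.

\subsection{The setting}
\label{sec:setting}
Let $a<b$, let $f:[a,b]\to\R$ be decreasing, and put $F(t)=\int_a^tf(x)\,\md x$.
The estimator $F_n$ may be any process on $[a,b]$ with bounded paths, such as a cadlag step
process. Given a non-decreasing function $L:[a,b]\to\R$ and a process $B_n$ on $[L(a),L(b)]$,
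define
\[
M_n=n^{-1/2}B_n\circ L,\qquad
F_n^B=F+M_n,\qquad
R_n=\sup_{t\in[a,b]}|F_n(t)-F_n^B(t)|.
\]
We use three assumptions, labelled after their counterparts in~\cite{DL}.
\begin{enumerate}
\item[(A1$'$)]
For some $\eps>0$, we have $f(x)-f(y)\geq\eps(y-x)$ whenever $a\leq x\leq y\leq b$.
\item[(A2)]
For some $\tau\in[0,4)$ and $K_1,K_2>0$, not depending on $n$, the bound
\[
\prob\left(\sup_{|x-y|\leq u}|B_n(x)-B_n(y)|>v\right)\leq K_1\exp(-K_2v^2u^{-\tau})
\]
holds for each fixed $x\in[L(a),L(b)]$, $u\in(0,1]$ and $v>0$.
\item[(A4$'$)]
For some $\Lambda>0$, we have $|L(x)-L(y)|\leq\Lambda|x-y|$ for all $x,y\in[a,b]$.
\end{enumerate}
Assumption (A2) is the same as in~\cite{DL}. Assumptions (A1) and (A4) in~\cite{DL} ask that
$f$ and $L$ be continuously differentiable, with $-f'$ and $L'$ bounded away from zero and
infinity. They imply (A1$'$) and (A4$'$) with $\eps=\inf|f'|$ and $\Lambda=\sup L'$.
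A further assumption (A3) in~\cite{DL}, on the probability that $B_n$ crosses a parabola, is not
used here; see Remark~\ref{rem:A3}.

For a bounded function $G$, we write $\hat G$ for its least concave majorant on $[a,b]$.
This applies to $F_n^B$, whose paths are almost surely bounded by (A2). Suprema are restricted
to the domain of the function concerned. Should one of them fail to be measurable,
probabilities and expectations are to be read as outer ones.

\subsection{Main results}
\label{sec:results}
The following theorem contains Theorems~2.1 and~2.2 in~\cite{DL}.
\begin{theorem}
\label{th:main}
Under (A1$'$), (A2) and (A4$'$),
\[
\sup_{x\in[a,b]}|\hat F_n^B(x)-F_n^B(x)|=O_p\left(\frac{\log n}{n}\right)^{2/(4-\tau)}.
\]
If in addition $R_n=O_p(\gamma_n)$, then
\[
\sup_{x\in[a,b]}|\hat F_n(x)-F_n(x)|
=O_p(\gamma_n)+O_p\left(\frac{\log n}{n}\right)^{2/(4-\tau)}.
\]
\end{theorem}
Everything we need about concave majorants is contained in one deterministic lemma.
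\begin{lemma}
\label{lem:tangent}
Assume (A1$'$) and let $G=F+M$, with $M:[a,b]\to\R$ bounded. For every $x\in[a,b]$,
\[
0\leq\hat G(x)-G(x)\leq\sup_{y\in[a,b]}\left\{M(y)-M(x)-\frac{\eps}{2}(y-x)^2\right\}.
\]
\end{lemma}
The proof of Theorem~\ref{th:main} also bounds moments. This gives Theorems~2.3 and~2.4
in~\cite{DL}, with no separate hypothesis on the tail of $\sup|B_n|$.
\begin{theorem}
\label{th:moments}
Assume (A1$'$), (A2) and (A4$'$), and let $r\geq1$. If
$\E R_n^r=O((n^{-1}\log n)^{2r/(4-\tau)})$, in particular if $F_n=F_n^B$, then
\[
\E\left[\sup_{x\in[a,b]}|\hat F_n(x)-F_n(x)|^r\right]
=O\left(\frac{\log n}{n}\right)^{2r/(4-\tau)}.
\]
\end{theorem}

\subsection{Local version}
\label{sec:local}
Because Lemma~\ref{lem:tangent} is a pointwise bound, it applies equally well on short intervals.
\begin{theorem}
\label{th:local}
Assume (A1$'$), (A2) and (A4$'$). There are $K_3,K_4>0$ such that, for all $n\geq1$, all $h>0$
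and all closed intervals $I\subset[a,b]$ of length $|I|\geq0$,
\begin{equation}
\label{eq:localtail}
\prob\left(\sup_{x\in I}|\hat F_n(x)-F_n(x)|>2R_n+\frac{\eps h^2}{2}\right)
\leq K_3\left(1+\frac{|I|}{h}\right)\exp(-K_4nh^{4-\tau}).
\end{equation}
Consequently, if $R_n=O_p(\gamma_n)$, $x_0\in[a,b]$, $\delta_n\geq0$ and
$\rho_n=\delta_nn^{1/(4-\tau)}$, then
\begin{equation}
\label{eq:localrate}
\sup_{|x-x_0|\leq\delta_n}|\hat F_n(x)-F_n(x)|
=O_p(\gamma_n)+O_p\left(\frac{\log(e+\rho_n)}{n}\right)^{2/(4-\tau)}.
\end{equation}
\end{theorem}
With $\delta_n=0$, this is the pointwise rate $n^{-2/(4-\tau)}$ of Theorem~2.6 in~\cite{DL}.
Theorem~2.5 in~\cite{DL} concerns $\delta_n\geq(n^{-1}\log n)^{1/(4-\tau)}$, so that
$\rho_n\to\infty$. Its rate is the minimum of the global rate and
\[
\delta_n^{\tau/2}n^{-1/2}=\rho_n^{\tau/2}n^{-2/(4-\tau)}.
\]
For $\tau>0$, the bound~\eqref{eq:localrate} replaces this power of $\rho_n$ by a power of its
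logarithm. For $\tau=0$, the rate $n^{-1/2}$ is immediate from Lemma~\ref{lem:tangent}, since
(A2) gives $\sup_{x,y}|M_n(y)-M_n(x)|=O_p(n^{-1/2})$.

\section{An example and a comparison}
\label{sec:examples}
Theorem~\ref{th:main} applies to all models treated in Section~3 of~\cite{DL}. One can also use
Lemma~\ref{lem:tangent} with no approximating process at all, as we now illustrate.

\subsection{Monotone density}
\label{sec:density}
In the original setting of Kiefer and Wolfowitz~\cite{KW}, the lemma and Bernstein's inequality
give the almost sure rate with an explicit constant. The density need not be continuous or
bounded away from zero.
\begin{corollary}
\label{cor:density}
Let $X_1,X_2,\ldots$ be independent with a density $f:[a,b]\to[0,\infty)$ that satisfies
(A1$'$), and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$.
Almost surely,
\[
\limsup_{n\to\infty}\left(\frac{n}{\log n}\right)^{2/3}\sup_{x\in[a,b]}|\hat F_n(x)-F_n(x)|
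\leq3\left(\frac{f(a)^2}{2\eps}\right)^{1/3}.
\]
\end{corollary}

\subsection{Discussion}
All the proofs described in Section~\ref{sec:intro} estimate the fluctuations of the noise over
short intervals. In the proof of Theorem~\ref{th:main}, this is the only probabilistic step.
The earlier methods require three more ingredients. The first is a structural property that
holds with high probability: concavity of an interpolant in~\cite{KW,BW,WW,fang}, or agreement
of the global and local majorants in~\cite{DL}. The second is Marshall's lemma, or the
contraction property of $G\mapsto\hat G$. The third is a bound on the error made in
approximating $F$ locally by a linear function, which calls for upper control of $|f'|$.
A shifted tangent line is concave from the start, and its approximation error has the favorable
sign, so none of these steps arises.

The argument does not yield the localization lemma of~\cite{DL} itself, which is of independent
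interest. Nor do we treat the problems in~\cite{WW} and~\cite{fang}, which lie outside the
setting of~\cite{DL}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Subsection~\ref{sec:results}}
\label{sec:proofs main}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Fix $x$ and call the supremum $D$. For all $y\in[a,b]$, assumption (A1$'$) and the definition
of $D$ give
\[
F(y)\leq F(x)+f(x)(y-x)-\frac{\eps}{2}(y-x)^2,
\qquad
M(y)\leq M(x)+D+\frac{\eps}{2}(y-x)^2.
\]
Adding these, we find $G(y)\leq G(x)+D+f(x)(y-x)$. The right hand side is an affine function of
$y$ that majorizes $G$, so it majorizes $\hat G$. Taking $y=x$ gives the upper bound, and the
lower bound holds by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c_n=(n^{-1}\log n)^{1/(4-\tau)}$. Divide $[a,b]$ into consecutive closed cells
$I_1,\ldots,I_N$ of length $c_n$, the last one possibly shorter, and put
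\[
\omega_n(I)=\sup_{x,y\in I}|M_n(y)-M_n(x)|,
\qquad
V_n=c_n^{-2}\max_{j\leq N}\omega_n(I_j).
\]
The cells cut the segment between any two points $x$ and $y$ into at most $2+|y-x|/c_n$ pieces.
Adding the increments over these pieces and completing the square, we get
\[
M_n(y)-M_n(x)\leq2V_nc_n^2+V_nc_n|y-x|
\leq\left(2V_n+\frac{V_n^2}{2\eps}\right)c_n^2+\frac{\eps}{2}(y-x)^2.
\]
The increments of $F_n-F$ differ from those of $M_n$ by at most $2R_n$. Hence, by
Lemma~\ref{lem:tangent},
\begin{equation}
\label{eq:pathwise}
\sup_{x\in[a,b]}|\hat F_n(x)-F_n(x)|\leq2R_n+\left(2V_n+\frac{V_n^2}{2\eps}\right)c_n^2.
\end{equation}
The same holds for $F_n^B$, with $R_n$ replaced by zero.

It remains to show that $V_n=O_p(1)$. Let $I\subset[a,b]$ be an interval of length at most $u$,
where $0<u\leq1/\Lambda$, and fix $t\in I$. If $\omega_n(I)>v$, then
$|B_n(s)-B_n(L(t))|>v\sqrt n/2$ for some $s$ within distance $\Lambda u$ of $L(t)$.
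Thus (A2) gives
\begin{equation}
\label{eq:osc}
\prob(\omega_n(I)>v)\leq K_1\exp(-\kappa nv^2u^{-\tau}),
\qquad\text{where }\kappa=K_2/(4\Lambda^\tau).
\end{equation}
For $n$ large enough, $c_n\leq1/\Lambda$ and $N\leq n^{1/(4-\tau)}$. Since
$nc_n^{4-\tau}=\log n$, summing~\eqref{eq:osc} over the cells shows that, for such $n$ and all
$v>0$,
\begin{equation}
\label{eq:Vn}
\prob(V_n>v)\leq NK_1\exp(-\kappa v^2nc_n^{4-\tau})\leq K_1n^{1/(4-\tau)-\kappa v^2}.
\end{equation}
This tends to zero for any fixed $v$ with $\kappa v^2>1/(4-\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moments}]
For $n\geq3$ and $\kappa v^2\geq2/(4-\tau)$, the right hand side of~\eqref{eq:Vn} is at most
$K_1\exp(-\kappa v^2/2)$. Hence $\E V_n^{2r}=O(1)$, and the claim follows on taking $r$th
moments in~\eqref{eq:pathwise}.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec:local}}

\begin{proof}[Proof of Theorem~\ref{th:local}]
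We first remove the restriction on $u$ in~\eqref{eq:osc}. Let $m=\lceil\Lambda(b-a)\rceil$.
An interval $I\subset[a,b]$ of length at most $u$ splits into $m$ pieces of length at most
$\min(u,1/\Lambda)$, so for all $u,v>0$,
\begin{equation}
\label{eq:oscall}
\prob(\omega_n(I)>v)\leq mK_1\exp(-\kappa m^{-2}nv^2u^{-\tau}).
\end{equation}

Now let $J\subset[a,b]$ be a closed interval of length at most $h$. For integers $k\geq1$, let
$J_k$ be the set of points of $[a,b]$ within distance $kh$ of $J$, so that $|J_k|\leq3kh$.
Consider the event
\[
\Omega=\left\{\omega_n(J_k)\leq\eps k^2h^2/4\text{ for all }k\geq1\right\}.
\]
Any $x\in J$ and $y\in[a,b]$ both lie in $J_k$ for $k=1+\lfloor|y-x|/h\rfloor$.
Therefore, on $\Omega$,
\[
M_n(y)-M_n(x)\leq\frac{\eps}{4}(h+|y-x|)^2\leq\frac{\eps h^2}{2}+\frac{\eps}{2}(y-x)^2,
\]
and Lemma~\ref{lem:tangent} gives $\sup_J|\hat F_n-F_n|\leq2R_n+\eps h^2/2$.
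Put $K_4=\kappa\eps^2/(16\cdot3^\tau m^2)$ and $s=K_4nh^{4-\tau}$. By~\eqref{eq:oscall},
\begin{equation}
\label{eq:sum}
\prob(\Omega^c)\leq\min\left\{1,\;mK_1\sum_{k\geq1}\exp(-sk^{4-\tau})\right\}\leq K_3e^{-s},
\end{equation}
with $K_3=e+mK_1\sum_{k\geq1}\exp(1-k^{4-\tau})<\infty$. Indeed, the last inequality is trivial
for $s<1$, and for $s\geq1$ it follows from $sk^{4-\tau}\geq s+k^{4-\tau}-1$.
Covering $I$ by at most $1+|I|/h$ intervals $J$ proves~\eqref{eq:localtail}.

For~\eqref{eq:localrate}, take $I=[x_0-\delta_n,x_0+\delta_n]\cap[a,b]$ and
$h=(An^{-1}\log(e+\rho_n))^{1/(4-\tau)}$, with $A\geq\max(1,1/K_4)$.
Then $|I|/h\leq2\rho_n$, so the right hand side of~\eqref{eq:localtail} is at most
\[
2K_3(e+\rho_n)^{1-K_4A}\leq2K_3e^{1-K_4A}.
\]
This tends to zero as $A\to\infty$, uniformly in $n$.
\end{proof}

\begin{remark}
\label{rem:A3}
Assumption (A3) in~\cite{DL} requires, for $u\in(0,1]$ and $v>0$, a bound of the form
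$K\exp(-K'v^2u^{4-\tau})$ on the probability that $B_n(x-z)-B_n(x)>vz^2$ for some $z\geq u$
with $x-z\geq L(a)$. This is in fact a consequence of (A2). On that event there is an integer
$k\geq1$ for which the oscillation of $B_n$ over $[x-2ku,x]\cap[L(a),L(b)]$ exceeds $vk^2u^2$.
It then suffices to apply~\eqref{eq:oscall} on $[L(a),L(b)]$, with the identity in place of $L$,
and to sum over $k$ as in~\eqref{eq:sum}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:density}}
For $S$ binomial with parameters $n$ and $p$, and $t>0$, Bernstein's inequality
\cite[Lemma~2.2.9]{VW} states that
\[
\prob(|S-np|>t)\leq2\exp\left(-\frac{t^2}{2(np+t/3)}\right).
\]
With $t=\sqrt{8np\log n}+4\log n$, the right hand side is at most $2n^{-4}$. Write $M=F_n-F$
and consider the grid $F^{-1}(j/n)$, $j=0,\ldots,n$, which has at most $n^2$ unordered pairs of
distinct points. By the Borel-Cantelli lemma, almost surely for all large $n$ and all grid
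points $q,q'$,
\[
|M(q')-M(q)|\leq\left(\frac{8\log n}{n}\,|F(q')-F(q)|\right)^{1/2}+\frac{4\log n}{n}.
\]
Given $x,y\in[a,b]$, round $x$ down to a grid point $q$ and $y$ up to a grid point $q'$.
As $F_n$ is non-decreasing, $M(y)-M(x)\leq M(q')-M(q)+2/n$. Moreover,
$|F(q')-F(q)|\leq f(a)|y-x|+2/n$. With $\beta_n=(8f(a)n^{-1}\log n)^{1/2}$, it follows that
\[
M(y)-M(x)\leq\beta_n|y-x|^{1/2}+\frac{10\log n}{n}.
\]
The corollary now follows from Lemma~\ref{lem:tangent}, because
\[
\sup_{z\geq0}\left\{\beta_nz^{1/2}-\frac{\eps z^2}{2}\right\}
=\frac{3\beta_n^{4/3}}{4(2\eps)^{1/3}}
=3\left(\frac{f(a)^2}{2\eps}\right)^{1/3}\left(\frac{\log n}{n}\right)^{2/3},
\]
the supremum being attained at $z=(\beta_n/(2\eps))^{2/3}$.\qed

\end{document}
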